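# Shifted Compression by Comparison with a Coin: Short Proofs and Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient methods can converge to the exact solution under lossy compression if each worker compresses the difference between its message and a learned shift. Shulgin and Richtárik (2022) developed a framework for such methods and proved six convergence theorems in it. We derive all six from one elementary lemma and two short calculations. The main observation is that every shift update involved has the same mean as a coin flip that either refreshes the shift or keeps it, and has no larger second moment. It is therefore enough to evaluate the two outcomes of the coin. We lose no constants and invoke no general convergence theorem. Three of the original statements fail as printed; we give counterexamples and prove the versions that the original arguments support.

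## 1 INTRODUCTION

The problem studied in this paper is

$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big], \tag{$\star$}
$$

where worker $i$ holds $f_i$ and sends compressed messages to a server.

**Shifted compression.** The error of an unbiased compressor scales with its input, and local gradients need not vanish at the solution. DIANA (Mishchenko et al., 2019; Horváth et al., 2019) therefore subtracts a learned shift before compressing. Shulgin and Richtárik (2022), cited below as [SR], treat fixed, optimal and learned shifts in one framework. Their central result is that learned shifts give linear convergence to the exact solution: Theorem 3 for generalized DIANA and Theorem 4 for Rand-DIANA. Since they do not designate a single main theorem, we cover all six (Table 1).

**Existing proofs.** The analysis of learned shifts in [SR] has three stages:

1. Bound the second moment of the gradient estimator in terms of a Bregman divergence.
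2. Derive a recursion for the shift error, separately for each shift rule, and express it in the same terms.
3. Merge the two bounds by Theorem 4.1 of Gorbunov et al. (2020); see Gorbunov (2023) for a concise account.

Two other analyses are closest to ours. Beznosikov et al. (2023, Theorem 2.2 and Proposition 5.4) follow the same three stages with cocoercivity in place of function values. Condat and Richtárik (2022) also use cocoercivity, and allow a separate random operator, possibly a Bernoulli one, in the shift update. We borrow both ideas. Both analyses use compression parameters common to all workers.

**Compressed iterates.** Khaled and Richtárik (2019) and Chraibi et al. (2019) studied methods that compress models. [SR] view these as gradient methods with a moving shift. By two further proofs, they reduce the dependence on the condition number from quadratic to linear.

**Summary of contributions.**

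**1. One argument for all shift rules.** The step-size condition of DIANA says exactly that its shift update is no noisier than that of Rand-DIANA. So the DIANA recursion, which [SR] and Chraibi et al. (2019) obtain by expansion and polarization, needs no calculation of its own.

**2. No merging stage.** We add the two sources of noise before using any property of the objective (Lemma 1). Smoothness of each $f_i$ is then used once, and Theorem 1 follows from one chain of inequalities. The complete argument is in Sections B.1 and B.2.

**3. Compressed iterates from the same lemma.** One extra inequality replaces the rescaled compressors, the two separate analyses and the optimization over step-sizes in [SR]. It also identifies a hypothesis missing from their statements.

The Lyapunov functions, the rates and the elementary inequalities we use are known. The contribution is a shorter route through them. For Rand-DIANA alone, whose update is already a coin flip, the saving is only item 2.

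*Table 1: The theorems of [SR] as special cases. An asterisk marks a statement that needs correction (Section 4).*

| Method | Theorem in [SR] | Shift update $\mathcal R_i$ | Weight $M_i$ | Here |
|---|---|---|---|---|
| DCGD, fixed shifts | 1 | $0$ | $0$ | Corollary 1 |
| DCGD-STAR | 2 | $0$ | $0$ | Corollary 2 |
| Generalized DIANA | 3* | $\alpha\tilde{\mathcal Q}_i$ | $M$ or $M\omega_i$ | Corollary 3 |
| Rand-DIANA | 4 | $\mathcal B_{p_i}$ | $M$ | Corollary 4 |
| GDCI | 5* | $0$ | $0$ | Corollary 5(a) |
| VR-GDCI | 6* | $\alpha\mathcal Q_i$ | $4\omega/(\alpha n)$ | Corollary 5(b) |

## 2 FRAMEWORK

### 2.1 Compressors

**Definition 1 (Compressors).** A random map $\mathcal Q$ on $\mathbb R^d$ belongs to $\mathbb U(\omega)$ if, for all $z$,

$$
\mathbf E\,\mathcal Q(z)=z,\qquad \mathbf E\|\mathcal Q(z)-z\|^2\le\omega\|z\|^2 .
$$

A random map $\mathcal C$ belongs to $\mathbb B(\delta)$ if $\mathbf E\|\mathcal C(z)-z\|^2\le(1-\delta)\|z\|^2$ for all $z$. We allow $\delta\in[0,1]$, so that $\mathcal C\equiv0$ is included.

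For independent $\mathcal Q\in\mathbb U(\omega)$ and $\mathcal C\in\mathbb B(\delta)$, the induced compressor of Horváth and Richtárik (2021) satisfies

$$
\tilde{\mathcal Q}(z):=\mathcal C(z)+\mathcal Q(z-\mathcal C(z)),\qquad \tilde{\mathcal Q}\in\mathbb U(\omega(1-\delta)). \tag{1}
$$

Indeed, given $w=z-\mathcal C(z)$, its error $\mathcal Q(w)-w$ has mean zero and second moment at most $\omega\|w\|^2$.

### 2.2 Comparison with a Coin

Let $\mathcal B_p(z)$ equal $z$ with probability $p$ and $0$ otherwise. Its mean is $pz$ and its second moment is $p\|z\|^2$.

**Definition 2 (Shift update).** For $p\in[0,1]$, a random map $\mathcal R$ belongs to $\mathbb S(p)$ if, for all $z$,

$$
\mathbf E\,\mathcal R(z)=pz,\qquad \mathbf E\|\mathcal R(z)\|^2\le p\|z\|^2 .
$$

Clearly $\mathcal B_p\in\mathbb S(p)$ and $0\in\mathbb S(0)$. If $\mathcal Q\in\mathbb U(\omega)$ and $0\le\alpha\le1/(1+\omega)$, then $\alpha\mathcal Q\in\mathbb S(\alpha)$, because $\alpha^2(1+\omega)\le\alpha$. For $p>0$ these are the updates allowed by Condat and Richtárik (2022).

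The next lemma contains the probabilistic part of the analysis. It does not involve $f$.

**Lemma 1 (Cost of one round).** *Let $\mathcal Q_i\in\mathbb U(\omega_i)$ be independent, and let $\mathcal R_i\in\mathbb S(p_i)$, possibly dependent on them. Given weights $M_i\ge0$, put*

$$
a_i:=\frac{2\omega_i}{n}+p_iM_i,\qquad b_i:=\frac{2\omega_i}{n}+(1-p_i)M_i. \tag{2}
$$

*Fix $y,u_i,e_i\in\mathbb R^d$ and $t\in\mathbb R$. Let $z_i:=u_i-e_i$ and $\xi:=\frac1n\sum_i(\mathcal Q_i(z_i)-z_i)$. Then*

$$
\mathbf E\Big[\|y+t\xi\|^2+\frac{t^2}{n}\sum_i M_i\|e_i+\mathcal R_i(z_i)\|^2\Big]
\le\|y\|^2+\frac{t^2}{n}\sum_i\big(a_i\|u_i\|^2+b_i\|e_i\|^2\big). \tag{3}
$$

*If all $e_i=0$, the term $2\omega_i/n$ in $a_i$ can be replaced by $\omega_i/n$.*

### 2.3 The Meta-Algorithm

Starting from arbitrary $x^0,h_1^0,\dots,h_n^0$, we run DCGD-SHIFT of [SR] in the form

$$
\begin{aligned}
z_i^k&=\nabla f_i(x^k)-h_i^k,\\
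x^{k+1}&=x^k-\frac\gamma n\sum_i\big(h_i^k+\mathcal Q_i(z_i^k)\big),\\
h_i^{k+1}&=h_i^k+\mathcal R_i(z_i^k).
\end{aligned} \tag{4}
$$

The operators are as in Lemma 1 and are drawn afresh in each round. We write $\mathbf E_k$ for expectation given the history before round $k$.

## 3 CONVERGENCE FOR EACH CHOICE OF SHIFTS

The following assumptions hold throughout.

**Assumption 1 (Convexity).** Each $f_i$ is convex and differentiable. The function $f$ is $\mu$-strongly convex with $\mu>0$, that is, $f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2$ for all $x,y$.

**Assumption 2 (Smoothness).** Each $f_i$ is $L_i$-smooth, that is, $f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\frac{L_i}2\|x-y\|^2$ for all $x,y$. The function $f$ is $L$-smooth.

One can always take $L=L_{\max}:=\max_iL_i$. Let $x^\star$ solve $(\star)$, and put $h_i^\star:=\nabla f_i(x^\star)$.

**Theorem 1 (Compressed gradients).** *Choose $M_i\ge0$, define $a_i,b_i$ by (2), and let*

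$$
V^k:=\|x^k-x^\star\|^2+\frac{\gamma^2}{n}\sum_iM_i\|h_i^k-h_i^\star\|^2 .
$$

*If $0<\gamma\le1/(L+\max_ia_iL_i)$, then the iterates of (4) satisfy*

$$
\mathbf E_kV^{k+1}\le(1-\gamma\mu)\|x^k-x^\star\|^2+\frac{\gamma^2}{n}\sum_ib_i\|h_i^k-h_i^\star\|^2. \tag{5}
$$

*In particular, if $\theta\ge0$ and $b_i\le\theta M_i$ for all $i$, then*

$$
\mathbf EV^k\le\max\{(1-\gamma\mu)^k,\theta^k\}\,V^0. \tag{6}
$$

### 3.1 Fixed and Optimal Shifts

**Corollary 1 (Fixed shifts).** *If $h_i^k\equiv h_i$ and $0<\gamma\le1/(L+\frac2n\max_i\omega_iL_i)$, then*

$$
\mathbf E\|x^k-x^\star\|^2\le(1-\gamma\mu)^k\|x^0-x^\star\|^2+\frac{2\gamma}{\mu n^2}\sum_i\omega_i\|h_i-h_i^\star\|^2 .
$$

From now on, $\mathcal C_i\in\mathbb B(\delta_i)$, all the $\mathcal C_i$ and $\mathcal Q_i$ are independent, and $\tilde{\mathcal Q}_i$ is given by (1).

In round $k$, DCGD-STAR uses the shift $h_i^\star+\mathcal C_i(\nabla f_i(x^k)-h_i^\star)$. This is the indexing in the proof in [SR]; their main text labels this shift $k+1$.

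**Corollary 2 (DCGD-STAR).** *If $0<\gamma\le1/(L+\frac1n\max_i\omega_i(1-\delta_i)L_i)$, then*

$$
\mathbf E\|x^k-x^\star\|^2\le(1-\gamma\mu)^k\|x^0-x^\star\|^2 .
$$

### 3.2 Learned Shifts

Put $\omega:=\max_i\omega_i$. Generalized DIANA is (4) with $\mathcal R_i=\alpha\tilde{\mathcal Q}_i$. Its model step may use either $\mathcal Q_i$ or $\tilde{\mathcal Q}_i$, since both lie in $\mathbb U(\omega_i)$.

**Corollary 3 (Generalized DIANA).** *Let $M>0$, and let $0<\alpha\le1/(1+\omega_i(1-\delta_i))$ for all $i$. Then (6) holds in each of the following cases:*

$$
\begin{aligned}
&\text{(a)}\quad M_i=M, &&0<\gamma\le\frac1{\frac2n\max_i\omega_iL_i+(1+\alpha M)L_{\max}}, &&\theta=1-\alpha+\frac{2\omega}{nM};\\
&\text{(b)}\quad M_i=M\omega_i, &&0<\gamma\le\frac1{L_{\max}+(\frac2n+\alpha M)\max_i\omega_iL_i}, &&\theta=1-\alpha+\frac{2}{nM}.
\end{aligned}
$$

Theorem 3 of [SR] combines the step-size and rate of (a) with the weights of (b). That combination is false (Example 1), so we prove both consistent versions.

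Case (b) is exactly what the proof in [SR] yields, and their condition $M>2/(n\alpha)$ means $\theta<1$ there. Case (a) keeps their printed step-size and rate. It also shows that their weighted function decays at that rate up to a constant factor, since it is at most $\max\{1,\omega\}$ times the unweighted one.

Rand-DIANA replaces $h_i^k$ by $\nabla f_i(x^k)$ with probability $p_i$ and keeps it otherwise. This is (4) with $\mathcal R_i=\mathcal B_{p_i}$.

**Corollary 4 (Rand-DIANA).** *Let $M_i=M>0$ and*

$$
0<\gamma\le\frac1{(1+\frac{2\omega}n)L_{\max}+M\max_ip_iL_i}.
$$

*Then (6) holds with $\theta=1-\min_ip_i+\frac{2\omega}{nM}$.*

The complexities tabulated in [SR] also follow. Suppose that $L_i=L$ and that the workers share $\omega$, $\delta$ and $p>0$. Use $\tilde{\mathcal Q}_i$ in the model step, and put $\tilde\omega=\omega(1-\delta)$ and $M_i=4\tilde\omega/(np)$. Then $a_i=6\tilde\omega/n$ and $b_i=(1-p/2)M_i$. With the largest step-size in Theorem 1, we have $\mathbf EV^k\le\varepsilon V^0$ once

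$$
k\ge\max\Big\{\frac L\mu\Big(1+\frac{6\tilde\omega}n\Big),\frac2p\Big\}\log\frac1\varepsilon .
$$

For DIANA, take $p=\alpha=1/(1+\tilde\omega)$.

### 3.3 Compressed Iterates

Let $\mathcal T_i(x):=x-\gamma\nabla f_i(x)$, let $\mathcal Q_i\in\mathbb U(\omega)$ be independent, and let $\eta>0$ and $0\le\alpha\le1/(1+\omega)$. The method VR-GDCI of Chraibi et al. (2019) is

$$
\begin{aligned}
z_i^k&=\mathcal T_i(x^k)-h_i^k,\\
x^{k+1}&=(1-\eta)x^k+\frac\eta n\sum_i\big(h_i^k+\mathcal Q_i(z_i^k)\big),\\
h_i^{k+1}&=h_i^k+\alpha\mathcal Q_i(z_i^k).
\end{aligned} \tag{7}
$$

GDCI is the case $\alpha=0$, $h_i^0=0$.

**Theorem 2 (Compressed iterates).** *Choose $M\ge0$. Put $a:=\frac{2\omega}n+\alpha M$, $b:=\frac{2\omega}n+(1-\alpha)M$ and*

$$
\sigma^k:=\frac1n\sum_i\|h_i^k-\mathcal T_i(x^\star)\|^2,\qquad\Psi^k:=\|x^k-x^\star\|^2+\eta^2M\sigma^k .
$$

*If*

$$
\frac1\mu\le\gamma\le\frac{1+a\eta}{\eta(L+aL_{\max})}, \tag{8}
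$$

*then the iterates of (7) satisfy*

$$
\mathbf E_k\Psi^{k+1}\le(1-\eta)\|x^k-x^\star\|^2+\eta^2b\,\sigma^k .
$$

Rearranging shows that the interval (8) is nonempty exactly when

$$
\eta\le\Big[\frac L\mu+a\Big(\frac{L_{\max}}\mu-1\Big)\Big]^{-1}. \tag{9}
$$

In particular, $\eta\le1$. [SR] impose (9) and the upper bound in (8), so their largest permitted $\gamma$ is always covered. They omit the lower bound. However, the contraction factor in their proofs, $1-\eta\gamma\mu+a\eta^2(1-\gamma\mu)$, is at most $1-\eta$ only when $\gamma\ge1/\mu$. Example 2 shows that the lower bound cannot be dropped.

**Corollary 5 (GDCI and VR-GDCI).**

*(a) Under (8) with $a=2\omega/n$, GDCI satisfies*

$$
\mathbf E\|x^k-x^\star\|^2\le(1-\eta)^k\|x^0-x^\star\|^2+\frac{2\omega\eta}{n^2}\sum_i\|\mathcal T_i(x^\star)\|^2 .
$$

*(b) Let $\alpha>0$ and $M=4\omega/(\alpha n)$. Under (8) with $a=6\omega/n$, VR-GDCI satisfies*

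$$
\mathbf E\Psi^k\le\big(1-\min\{\eta,\alpha/2\}\big)^k\,\Psi^0 .
$$

The bound printed in Theorem 6 of [SR] also has a stray factor $\|x^0-x^\star\|^2$, which we omit.

## 4 EXAMPLES

These examples show that the corrections are necessary. In both, $n=d=1$ and $f(x)=x^2/2$, so $L=\mu=1$. We start from $x^0=1$ and $h^0=0$.

**Example 1 (Theorem 3 of [SR] as printed).** Take $\mathcal C\equiv0$, $\mathcal Q=4\mathcal B_{1/4}\in\mathbb U(3)$, $\alpha=1/4$, $M=52$ and $\gamma=1/20$. All printed hypotheses hold. The printed Lyapunov function is $V=x^2+0.39\,h^2$, and the claim is

$$
\mathbf EV^1\le\max\Big\{\frac{19}{20},\frac34+\frac6{52}\Big\}=0.95 .
$$

But $(x^1,h^1)$ is either $(1,0)$ or $(4/5,1)$, so $V^1$ is either $1$ or $1.03$.

**Example 2 (Theorems 5 and 6 of [SR] for small $\gamma$).** Let $\mathcal Q$ be the identity, so $\omega=0$, and take $\eta=1$. The printed hypotheses allow every $\gamma\le1$, and $x^1=1-\gamma$. Theorem 5 claims $x^1=0$, which fails for every $\gamma<1/\mu$. With $\alpha=1$, Theorem 6 claims $(x^1)^2\le1/2$, which fails at $\gamma=1/4$.

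## References

- A. Beznosikov, E. Gorbunov, H. Berard and N. Loizou. Stochastic gradient descent-ascent: Unified theory and new efficient methods. *AISTATS*, 2023. arXiv:2202.07262.
- S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim and M. Takáč. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.
- L. Condat and P. Richtárik. MURANA: A generic framework for stochastic variance-reduced optimization. *Mathematical and Scientific Machine Learning*, 2022. arXiv:2106.03056.
- E. Gorbunov. Unified analysis of SGD-type methods. arXiv:2303.16502, 2023.
- E. Gorbunov, F. Hanzely and P. Richtárik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020. arXiv:1905.11261.
- T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015. arXiv:1506.03662.
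- S. Horváth, D. Kovalev, K. Mishchenko, S. Stich and P. Richtárik. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115, 2019.
- S. Horváth and P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. *ICLR*, 2021.
- A. Khaled and P. Richtárik. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.
- D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020. arXiv:1901.08689.
- K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [SR] E. Shulgin and P. Richtárik. Shifted compression framework: Generalizations and improvements. *UAI*, 2022. arXiv:2206.10452.

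# Supplementary Material

## A BASIC FACTS

We use two textbook inequalities (Nesterov, 2004, Section 2.1). If $\phi$ is convex and $\ell$-smooth, then its gradient is cocoercive:

$$
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\ell\,\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle .
$$

If $\phi$ is $\mu$-strongly convex with $\mu\ge0$, the inner product on the right is at least $\mu\|x-y\|^2$.

In a given round $k$, write

$$
r:=x^k-x^\star,\qquad\Delta_i:=\nabla f_i(x^k)-\nabla f_i(x^\star),\qquad s:=\langle r,\nabla f(x^k)\rangle .
$$

The numbers $\langle r,\Delta_i\rangle$ are nonnegative, and they average to $s$ because $\nabla f(x^\star)=0$. Hence, for any $c_i\ge0$,

$$
\mu\|r\|^2\le s,\qquad\|\nabla f(x^k)\|^2\le Ls,\qquad\frac1n\sum_ic_i\|\Delta_i\|^2\le\max_i(c_iL_i)\,s. \tag{10}
$$

## B PROOFS

### B.1 Proof of Lemma 1

The errors $\mathcal Q_i(z_i)-z_i$ are independent and centered, so

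$$
\mathbf E\|y+t\xi\|^2\le\|y\|^2+\frac{t^2}{n^2}\sum_i\omega_i\|u_i-e_i\|^2\le\|y\|^2+\frac{t^2}n\sum_i\frac{2\omega_i}n\big(\|u_i\|^2+\|e_i\|^2\big).
$$

The factor $2$ is unnecessary when all $e_i=0$.

Replacing $\mathcal R_i(z_i)$ by $\mathcal B_{p_i}(z_i)$ keeps the mean and does not lower the variance. It therefore cannot lower the mean squared distance to any fixed point. Since $e_i+\mathcal B_{p_i}(z_i)$ equals $u_i$ with probability $p_i$ and $e_i$ otherwise,

$$
\mathbf E\|e_i+\mathcal R_i(z_i)\|^2\le\mathbf E\|e_i+\mathcal B_{p_i}(z_i)\|^2=p_i\|u_i\|^2+(1-p_i)\|e_i\|^2 .
$$

Multiply by $t^2M_i/n$, sum over $i$, and add the first display. ∎

The last equality is the familiar one for randomly refreshed gradient memories (Hofmann et al., 2015; Kovalev et al., 2020).

### B.2 Proof of Theorem 1 (Compressed Gradients)

Apply Lemma 1 conditionally on the history, with

$$
u_i=\Delta_i,\qquad e_i=h_i^k-h_i^\star,\qquad y=r-\gamma\nabla f(x^k),\qquad t=-\gamma .
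$$

By (4), we have $z_i=z_i^k$, $x^{k+1}-x^\star=y+t\xi$ and $h_i^{k+1}-h_i^\star=e_i+\mathcal R_i(z_i)$. So the left side of (3) is $\mathbf E_kV^{k+1}$. On the right side, (10) and the step-size condition give

$$
\begin{aligned}
\|y\|^2+\frac{\gamma^2}n\sum_ia_i\|\Delta_i\|^2
&\le\|r\|^2-2\gamma s+\gamma^2\big(L+\max_ia_iL_i\big)s\\
&\le\|r\|^2-\gamma s\\
&\le(1-\gamma\mu)\|r\|^2 .
\end{aligned}
$$

This proves (5). If $b_i\le\theta M_i$ for all $i$, the right side of (5) is at most $\max\{1-\gamma\mu,\theta\}V^k$. Both entries are nonnegative, since $\gamma\mu\le\gamma L\le1$. Taking expectations and iterating gives (6). ∎

### B.3 Proofs of Corollaries 1–4

**Corollary 1.** Take $\mathcal R_i=0$ and $p_i=M_i=0$, so that $a_i=b_i=2\omega_i/n$. The last term of (5) is then constant. Iterate and use $\sum_{j\ge0}(1-\gamma\mu)^j=1/(\gamma\mu)$. ∎

**Corollary 2.** The estimator of worker $i$ is $h_i^\star+\tilde{\mathcal Q}_i(\Delta_i)$. So the method is (4) with compressors $\tilde{\mathcal Q}_i$ and fixed shifts $h_i^\star$. Take $M_i=0$. All $e_i$ vanish, so by (1) and the last sentence of Lemma 1, Section B.2 applies with $a_i=\omega_i(1-\delta_i)/n$. The last term of (5) is zero, and iterating gives the claim. ∎

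**Corollary 3.** By (1), $\alpha\tilde{\mathcal Q}_i\in\mathbb S(\alpha)$. Apply Theorem 1 with $p_i=\alpha$ and $L=L_{\max}$. In case (a),

$$
a_iL_i\le\tfrac2n\max_j\omega_jL_j+\alpha ML_{\max},\qquad b_i\le\tfrac{2\omega}n+(1-\alpha)M=\theta M .
$$

In case (b),

$$
a_iL_i=\big(\tfrac2n+\alpha M\big)\omega_iL_i,\qquad b_i=\big(\tfrac2n+(1-\alpha)M\big)\omega_i=\theta M_i .
$$

∎

**Corollary 4.** Apply Theorem 1 with $L=L_{\max}$, noting that

$$
a_iL_i\le\tfrac{2\omega}nL_{\max}+M\max_jp_jL_j,\qquad b_i\le\tfrac{2\omega}n+\big(1-\min_jp_j\big)M=\theta M .
$$

∎

### B.4 Proof of Theorem 2 (Compressed Iterates)

Apply Lemma 1 conditionally on the history, with $\mathcal R_i=\alpha\mathcal Q_i$, $M_i=M$ and

$$
u_i=r-\gamma\Delta_i,\qquad e_i=h_i^k-\mathcal T_i(x^\star),\qquad y=r-\eta\gamma\nabla f(x^k),\qquad t=\eta .
$$

By (7), we have $z_i=z_i^k$, and the left side of (3) is $\mathbf E_k\Psi^{k+1}$. Since $\gamma\mu\ge1$, (10) gives $\|r\|^2\le\gamma s$. Therefore

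$$
\frac1n\sum_i\|u_i\|^2\le\|r\|^2-2\gamma s+\gamma^2L_{\max}s\le(\gamma L_{\max}-1)\gamma s .
$$

We now finish as in Section B.2:

$$
\begin{aligned}
\|y\|^2+\frac{\eta^2a}n\sum_i\|u_i\|^2
&\le\|r\|^2-\eta\gamma s\,\big[2+a\eta-\eta\gamma(L+aL_{\max})\big]\\
&\le\|r\|^2-\eta\gamma s\\
&\le(1-\eta)\|r\|^2 .
\end{aligned}
$$

Here the bracket is at least $1$ by the upper bound in (8). The remaining term in (3) is $\eta^2b\,\sigma^k$. ∎

### B.5 Proof of Corollary 5 (GDCI and VR-GDCI)

For (a), take $M=0$. Then $a=b=2\omega/n$, and $\sigma^k=\frac1n\sum_i\|\mathcal T_i(x^\star)\|^2$ for all $k$. Iterate Theorem 2 and use $\sum_{j\ge0}(1-\eta)^j=1/\eta$.

For (b), the choice $M=4\omega/(\alpha n)$ gives $a=6\omega/n$ and $b=(1-\alpha/2)M$. Hence $\mathbf E_k\Psi^{k+1}\le(1-\min\{\eta,\alpha/2\})\Psi^k$, and iterating gives the claim. ∎
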